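\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ee}{\mathbf 1}
\newcommand{\RR}{\mathbb R}
\newcommand{\MIN}{\mathsf{MIN}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimum-coordinate elimination on a simplex:\\
a short proof of the five-coordinate separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the rule that minimizes a strictly convex quadratic on the
affine hull of a simplex, discards a most-negative coordinate for good,
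and continues on the remaining face. Kosachev proved that, with at most
four coordinates, correctness of this rule from the full simplex implies
correctness from every face, and that the implication fails with five.
We give a short self-contained proof of both assertions, for all linear
terms and all ties. The separating matrix is new and has integer entries
between $-1$ and $5$. Its verification rests on five linear identities
among its rows and on the side lengths of six triangles. No matrix is
inverted, and no general characterization of either property is needed.
\end{abstract}

\section{Introduction}
One way to look for the minimum of a quadratic on a simplex is to ignore
the sign constraints, drop the coordinate that violates them most, and
solve again. The procedure is fast, but it can drop a coordinate that the
true minimizer uses. For some Hessians this never happens when the
procedure starts with all coordinates present. It is then natural to ask
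whether the procedure is also reliable on each face.
Kosachev~\cite{kosachev} showed that the answer depends on the dimension.
The purpose of this note is to prove his theorem by a direct computation
with the optimality conditions.

\subsection{Problem and deletion rule}
Fix a symmetric positive definite $A\in\RR^{n\times n}$ and put
$P=\{1,\ldots,n\}$. A linear term $b\in\RR^n$ and a nonempty set
$J\subseteq P$, called a \emph{face}, determine
\[
 f_b(x)=\tfrac12x\T Ax-b\T x,\qquad
 \Delta_J=\{x\in\RR^n:x\ge0,\ \ee\T x=1,\ x_\ell=0\text{ for }\ell\notin J\}.
\]
The \emph{optimum on $J$} is the minimizer of $f_b$ over $\Delta_J$.
The \emph{affine minimizer on $J$} is its minimizer over the affine hull
of $\Delta_J$. Both are unique, and both are regarded as vectors in
$\RR^n$.

At a face $J$, the algorithm $\MIN$ finds the affine minimizer $y$. It
stops with output $y$ if $y\ge0$. If not, it deletes from $J$ an index at
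which $y$ is smallest and continues on the smaller face. A \emph{run} is
any execution of this rule, with arbitrary choices among tied indices.
A run is \emph{correct} if its output is the optimum on its initial face.

\begin{definition}[\cite{kosachev}]
The matrix $A$ has \emph{full-start correctness} if all runs from $P$ are
correct for all $b$. It has \emph{hereditary correctness} if all runs
from all faces are correct for all $b$.
\end{definition}

\subsection{Results and organization}
The second property plainly implies the first. We prove the following
statement about the converse, which is Theorem~1.2 of \cite{kosachev}.

\begin{theorem}\label{th:main}
If $n\le4$, then full-start correctness is equivalent to hereditary
correctness. If $n=5$, some positive definite matrix with rational, and
indeed integer, entries has the first property and lacks the second.
Ties may be resolved arbitrarily throughout.
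\end{theorem}

Section~\ref{sec:residuals} draws two consequences from a wrong deletion,
one on an arbitrary face and one on a triangle.
Section~\ref{sec:example} uses them to verify the five-coordinate
example. Section~\ref{sec:small} treats $n\le4$.

\subsection{Relation to projection and earlier work}
When $A$ is the Gram matrix of linearly independent points, minimizing
$f_b$ on $\Delta_P$ amounts to projecting a point onto their convex
hull. Selection of the most negative variable appears in Clark's
algorithm for nonnegative least squares \cite{clark} and in a convex-hull
computation of Cevikalp, Triggs, Jurie, and Polikar \cite{cevikalp};
see \cite[Section~1.3]{kosachev} for this history.

The only earlier proof of Theorem~\ref{th:main} known to us is that of
\cite{kosachev}. It works with the constrained inverse $Q$, the
derivative of the affine minimizer with respect to $b$. An induction
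over polytopes shows that a maximum principle for $Q$ is equivalent to
sign conditions on the inverses of its principal submatrices. This leads
to general criteria for hereditary and for full-start correctness
\cite[Theorems~2.3, 3.1, and~3.4]{kosachev}. The example there is
certified by a table computed from thirty rational inverses, followed by
a separate analysis of one facet.

Several ideas below come from that paper. Lemma~\ref{lem:max} is the easy
direction of its maximum principle \cite[Theorem~2.2]{kosachev}.
Lemma~\ref{lem:triangle} is a metric form of one direction of its
three-coordinate criterion \cite[Lemma~5.1]{kosachev}.
Lemma~\ref{lem:lift} is its reverse insertion
\cite[Lemma~3.2]{kosachev}, which we apply to a bad triangle as in
\cite[Theorem~5.2]{kosachev}. The observation that an exact equality can
keep the bad inputs of a facet out of reach is also due to Kosachev
\cite[Lemma~3.3]{kosachev}. Our row identities are modeled on the hidden
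Z-matrix certificates of linear complementarity theory; see
\cite{pangchandra} and \cite[Section~6]{kosachev}. We prove every fact
that we use.

\subsection{Scope of the contribution}
What is new is the example and the way it is checked. We keep track of
the residual of a coordinate after that coordinate has been deleted.
One set of identities then covers the full simplex and its facets
together, and a comparison of side lengths covers the remaining faces.
For $n\le4$, an explicit choice of linear term replaces the appeal to
principal inverses. Thus the three general criteria and the table are
all avoided.

\section{Residuals and a maximum principle}\label{sec:residuals}
Call a deletion from $J$ \emph{safe} if the deleted coordinate vanishes
at the optimum on $J$, and \emph{unsafe} otherwise.

A run is correct exactly when all its deletions are safe. Indeed, a safe
deletion leaves the optimum unchanged, and the output, being a feasible
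affine minimizer, is the optimum on the last face. On the other hand,
the first unsafe deletion permanently sets to zero a positive coordinate
of the initial optimum.

We use the standard first-order conditions. A point $y$ in the affine
hull of $\Delta_J$ is the affine minimizer if and only if $Ay-b$ is
constant on $J$. A point $x\in\Delta_J$ is the optimum if and only if
the minimum of $Ax-b$ over $J$ is attained at every $\ell$ with
$x_\ell>0$. For these two points, define the \emph{displacement} and the
\emph{residual} by
\begin{equation}\label{eq:pr}
 p=x-y,\qquad r=Ap-\mu\ee,\qquad\text{where }\mu=\min_{\ell\in J}(Ap)_\ell.
\end{equation}
The vector $p$ sums to zero and vanishes outside $J$. Since
$Ap=(Ax-b)-(Ay-b)$, the first-order conditions give
\begin{equation}\label{eq:kkt}
 r_\ell\ge0\quad(\ell\in J),\qquad r_\ell=0\quad\text{whenever }x_\ell>0.
\end{equation}
Note that $r_\ell$ is also defined for $\ell\notin J$, where it may be
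negative.

\begin{lemma}\label{lem:max}
Suppose $\MIN$ can make an unsafe deletion of $i$ from $J$. Then $p_i>0$,
and $p_\ell<p_i$ whenever $x_\ell=0$. In particular, $\max_\ell p_\ell$
is positive, and $r$ vanishes at every index attaining it.
\end{lemma}
\begin{proof}
We have $x_i>0$ and $y_i=\min_{\ell\in P}y_\ell<0$. Hence
$p_i>-y_i>0$, while $x_\ell=0$ gives $p_\ell=-y_\ell\le-y_i$.
So $x$ is positive at every maximizer of $p$, and \eqref{eq:kkt} applies.
\end{proof}

Write $\ip uw=u\T Aw$, and let
$d_{ij}=\ip{e_i-e_j}{e_i-e_j}=A_{ii}+A_{jj}-2A_{ij}$ be the squared
length of the edge $ij$.

\begin{lemma}[Triangles]\label{lem:triangle}
Suppose $\MIN$ can make an unsafe deletion of $i$ from $J$. Then
$|J|\ge3$. If $|J|=3$, the other two indices can be named $j,k$ so that
\begin{equation}\label{eq:triangle}
 y_i\le y_j<0<y_k,\qquad d_{ij}>3d_{ik}+d_{jk}.
\end{equation}
\end{lemma}
\begin{proof}
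Since $\sum_{\ell\in J}r_\ell p_\ell=p\T Ap>0$, some $j\in J$ has
$r_j>0$ and $p_j>0$. By \eqref{eq:kkt}, $x_j=0$. Thus $j\ne i$ and
$y_i\le y_j=-p_j<0$. The entries of $y$ sum to one, so $y_k>0$ for a
third index $k\in J$.

If $J=\{i,j,k\}$, then $p=p_iu+p_jw$ with $u=e_i-e_k$ and $w=e_j-e_k$.
Lemma~\ref{lem:max} gives $p_i>p_j$, and therefore
\[
 0\ge r_i-r_k=\ip up=p_id_{ik}+p_j\ip uw>p_j\bigl(d_{ik}+\ip uw\bigr).
\]
Hence $\ip uw<-d_{ik}$. Substitute this in
$d_{ij}=d_{ik}+d_{jk}-2\ip uw$.
\end{proof}

\section{An integer counterexample with five coordinates}\label{sec:example}
In $\RR^4$, take the points
\[
 v_1=(1,1,0,0),\quad v_2=(-1,-1,1,1),\quad v_3=(-1,0,1,0),\quad
 v_4=(2,0,0,0),\quad v_5=0.
\]
The vectors $v_4,v_1,v_3,v_2$ form a triangular basis, so the five points
are affinely independent. Consequently the Gram matrix of the vectors
$(v_i,1)\in\RR^5$,
\begin{equation}\label{eq:A}
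 A=\begin{pmatrix}
 3&-1&0&3&1\\
 -1&5&3&-1&1\\
 0&3&3&-1&1\\
 3&-1&-1&5&1\\
 1&1&1&1&1
 \end{pmatrix},
\end{equation}
is positive definite. It is invariant under the permutation
$\sigma=(1\,3)(2\,4)$ of the indices.

\subsection{Exact certificate}
Up to $\sigma$ there are six triangles. Their squared side lengths, in
increasing order, are as follows.
\[
\begin{array}{@{}cccccc@{}}
\toprule
123,\ 134&124,\ 234&125,\ 345&145,\ 235&135&245\\
\midrule
(2,6,10)&(2,10,12)&(2,4,10)&(2,2,4)&(2,2,6)&(4,4,12)\\
\bottomrule
\end{array}
\]
Every triple $(\alpha,\beta,\gamma)$ in this list has
$\gamma\le3\alpha+\beta$, so \eqref{eq:triangle} cannot hold. By
Lemma~\ref{lem:triangle},
\begin{equation}\label{eq:smallfaces}
 \text{every deletion from a face with at most three indices is safe.}
\end{equation}

For the larger faces, combine the rows of \eqref{eq:A}. If $\ee\T p=0$
and $r-Ap$ is any multiple of $\ee$, then
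\begin{subequations}\label{eq:id}
\begin{align}
 2r_1-r_4-r_5&=2(p_1-p_2),\label{eq:id1}\\
 r_2-r_3&=2p_2-p_1,\label{eq:id2}\\
 2r_3-r_2-r_5&=2(p_3-p_4),\label{eq:id3}\\
 r_4-r_1&=2p_4-p_3,\label{eq:id4}\\
 6r_5-2r_1-r_2-2r_3-r_4&=2p_5.\label{eq:id5}
\end{align}
\end{subequations}
The coefficients on each left side sum to zero, so the multiple of $\ee$
cancels. In the last line we have used $p_1+p_2+p_3+p_4=-p_5$.

\subsection{Failure on a facet}
Let $J=\{1,3,4,5\}$ and
\begin{equation}\label{eq:bad}
 y=(-4,0,-5,-4,14)\T,\qquad b=Ay=(-10,7,3,-13,1)\T.
\end{equation}
Then $y$ is the affine minimizer on $J$. The vector
$Ae_3-b=(10,-4,0,12,0)\T$ attains its minimum over $J$ at index $3$, so
the optimum on $J$ is $e_3$. But $3$ is the unique minimizing index of
$y$. The run from $J$ deletes it, and hereditary correctness fails.

\subsection{Correctness from the full simplex}
The residual in this failure has $r_2=-4$. The next lemma shows that a
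negative $r_2$ cannot arise when the same facet is entered from $P$.

\begin{lemma}\label{lem:signs}
Suppose a run from $P$ visits a face $J$, where $J=P$ or
$J=P\setminus\{h\}$ with $h\in\{1,2,5\}$. Then the residual on $J$
satisfies
\[
 r_2,r_3,r_4,r_5\ge0,\qquad 2r_1+r_2\ge0.
\]
Moreover, $r_1\ge0$ unless $J=P\setminus\{1\}$.
\end{lemma}
\begin{proof}
By \eqref{eq:kkt}, only the inequalities involving $r_h$ need proof.
We have $p_h=0$.

If $h=5$, then \eqref{eq:id5} gives $6r_5=2r_1+r_2+2r_3+r_4\ge0$.

If $h=1$, the sum of \eqref{eq:id1} and \eqref{eq:id2} gives
$2r_1+r_2=r_3+r_4+r_5\ge0$.

Let $h=2$, and let $y^P$ and $y$ be the affine minimizers on $P$ and $J$.
The vector $q=y-y^P$ sums to zero, and $Aq$ is constant on
$J=\{1,3,4,5\}$. Identity \eqref{eq:id1}, applied to the pair $(q,Aq)$,
yields $q_1=q_2$. Since $y_2=0$ and index $2$ minimizes $y^P$,
\[
 y_1=y^P_1-y^P_2\ge0.
\]
It follows that $p_1\le0$. For if $x_1=0$, then $p_1=-y_1$; and if
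$x_1>0$, then $r_1=0$ and \eqref{eq:id1} gives $2p_1=-r_4-r_5$.
Now \eqref{eq:id2} gives $r_2=r_3-p_1\ge0$. As $r_1\ge0$, the remaining
inequality holds too.
\end{proof}

\begin{proposition}\label{prop:example}
The matrix \eqref{eq:A} has full-start correctness but not hereditary
correctness.
\end{proposition}
\begin{proof}
The second assertion was shown by \eqref{eq:bad}. Suppose that a run
from $P$ makes an unsafe deletion from a face $J$. By
\eqref{eq:smallfaces}, $|J|\ge4$. After applying $\sigma$ if necessary,
we may assume that $J$ is one of the faces in Lemma~\ref{lem:signs}.
Put $M=\max_\ell p_\ell$. By Lemma~\ref{lem:max}, $M>0$, and $p_\ell=M$
implies $r_\ell=0$. We exclude the five possible maximizers in turn.
\begin{itemize}
\item If $p_5=M$, then \eqref{eq:id5} gives
$2M=-(2r_1+r_2)-2r_3-r_4\le0$.
\item If $p_2=M$, then \eqref{eq:id2} gives $M\le2p_2-p_1=-r_3\le0$.
Hence $p_2<M$.
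\item If $p_4=M$ and $r_1\ge0$, then \eqref{eq:id4} gives
$M\le2p_4-p_3=-r_1\le0$. If $p_4=M$ and $r_1<0$, then
$J=P\setminus\{1\}$ and $p_1=0$. Adding twice \eqref{eq:id4} to
\eqref{eq:id1} then gives $0<2(2M-p_2-p_3)=-r_5\le0$. Hence $p_4<M$.
\item If $p_1=M$, then \eqref{eq:id1} gives $0<2(M-p_2)=-r_4-r_5\le0$.
\item If $p_3=M$, then \eqref{eq:id3} gives $0<2(M-p_4)=-r_2-r_5\le0$.
\end{itemize}
Each case is contradictory. Thus all deletions are safe, whichever tied
indices are chosen.
\end{proof}

\section{Minimality}\label{sec:small}
Let $A$ again be an arbitrary positive definite matrix, with $n\ge2$,
and fix a facet $I=P\setminus\{h\}$. Two linear terms with the same
affine minimizer $z$ on $I$ differ on $I$ by a constant. Thus $z$
determines the optimum on $I$, and every point $z$ of the affine hull of
$\Delta_I$ occurs, with $b=Az$.

Let $c$ be the altitude of the simplex over $I$. That is, $c=e_h-a$,
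where $a$ is the affine minimizer on $I$ for the linear term $Ae_h$.
Then $c_h=1$, $\ee\T c=0$, and $Ac$ is constant on $I$. Hence
\[
 Ac=\kappa\ee+\theta e_h\quad\text{for some }\kappa\in\RR,
 \qquad\text{with }\theta=c\T Ac>0.
\]

\begin{lemma}[Reverse insertion]\label{lem:lift}
Let $z$ lie in the affine hull of $\Delta_I$, and let $x$ be the
corresponding optimum on $I$. Put $y=z-Lc$ and $b=Ay$. For this linear
term, the affine minimizers on $P$ and $I$ are $y$ and $z$. For all
large $L$, the optimum on $P$ is $x$.
\end{lemma}
\begin{proof}
The point $y$ sums to one and has $Ay-b=0$, while $Az-b=LAc$ is constant
on $I$. Finally,
\[
 Ax-b=A(x-z)+L\kappa\ee+L\theta e_h.
\]
The minimum of this vector over $I$ is attained on the whole support of
$x$. For large $L$, its entry at $h$ exceeds that minimum.
\end{proof}

We call $y$ the \emph{lift} of $z$. Since $y_h=-L<0$, a run from $P$
begins by deleting an index that minimizes $y$.

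\begin{theorem}\label{th:four}
If $n\le4$ and $A$ has full-start correctness, then $A$ has hereditary
correctness.
\end{theorem}
\begin{proof}
Otherwise some proper face admits an unsafe deletion. By
Lemma~\ref{lem:triangle}, $n=4$ and we can write $P=\{i,j,k,h\}$, where
the face is $I=\{i,j,k\}$, the deleted index is $i$, and the affine
minimizer $z$ satisfies
\[
 z_i\le z_j<0<z_k.
\]
With $u=e_i-e_k$ and $w=e_j-e_k$, the same lemma gives
$2\ip uw=d_{ik}+d_{jk}-d_{ij}<0$. We lift three points, always with $L$
large.

First lift the barycenter of $\Delta_I$, which is its own optimum. The
only safe deletion is that of $h$, so $-L\le\frac13-Lc_k$ for all large
$L$. Hence $c_k\le1$. It follows that
\begin{equation}\label{eq:kh}
 y_k>y_h\quad\text{in the lift of any point whose $k$th coordinate is positive.}
\end{equation}

Next lift $z$. The index $i$ does not minimize $y$, since deleting it
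would be unsafe. Nor does $h$, since the run could then go on to delete
$i$ from $I$. Nor does $k$, by \eqref{eq:kh}. So $j$ is the unique
minimizer. Thus $z_j-Lc_j<-L$ and $z_j-Lc_j<z_i-Lc_i$ for all large $L$.
Because $z_i\le z_j$, we obtain
\begin{equation}\label{eq:cj}
 c_j\ge1,\qquad c_j>c_i.
\end{equation}

Finally, put
\[
 \lambda=\frac{\ip uw}{\ip ww}<0,\qquad q=u-\lambda w,\qquad
 t=-\frac2\lambda>0,\qquad z'=e_j-tq.
\]
Then $z'_j=-1$ and $z'_k=t(1-\lambda)>0$. For the linear term $Az'$, the
gradient at $e_j$ is $tAq$, and
\[
 (Aq)_j-(Aq)_k=\ip wq=0,\qquad (Aq)_i-(Aq)_k=\ip uq=\ip qq>0.
\]
So the optimum on $I$ corresponding to $z'$ is $e_j$. In the lift of
$z'$, relations \eqref{eq:kh} and \eqref{eq:cj} give $y_j<y_h<y_k$ and
$y_j<y_i$. The run from $P$ therefore deletes $j$, although the optimum
is $e_j$. This contradicts full-start correctness.
\end{proof}

Proposition~\ref{prop:example} and Theorem~\ref{th:four} together prove
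Theorem~\ref{th:main}.

\section*{Scope of the results}
The argument proves the whole of \cite[Theorem~1.2]{kosachev}, using only
first-order optimality conditions. That paper also contains general
matrix criteria, a generic equivalence, and results on the complexity of
recognition. They are separate statements, and they are neither used nor
reproved here.

\begin{thebibliography}{9}
\bibitem{kosachev}
A.~Kosachev, \emph{Minimum-coordinate elimination on a simplex:
polynomial first-step safety and coNP-complete correctness},
arXiv:2610.33908, 2026.

\bibitem{clark}
D.~Clark, \emph{An algorithm for solving the restricted least squares
problem}, J. Austral. Math. Soc. Ser.~B \textbf{21} (1980), 345--356.

\bibitem{cevikalp}
H.~Cevikalp, B.~Triggs, F.~Jurie, and R.~Polikar, \emph{Margin-based
discriminant dimensionality reduction for visual recognition},
IEEE Conference on Computer Vision and Pattern Recognition, 2008.

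\bibitem{pangchandra}
J.-S.~Pang and R.~Chandrasekaran, \emph{Linear complementarity problems
solvable by a polynomially bounded pivoting algorithm},
Math. Programming Study \textbf{25} (1985), 13--27.
\end{thebibliography}

\end{document}
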